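\documentclass[final]{siamltex}

\usepackage{amssymb, amsmath}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\rev}{\operatorname{rev}}

\title{A short proof of the relationships between eigenvalue condition numbers for matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For a simple eigenvalue of a regular complex matrix polynomial, Anguas, Bueno, and Dopico obtained a formula for the chordal (Stewart--Sun) condition number and determined exactly how this number is related to the Dedieu--Tisseur condition number and to the Wilkinson-like condition numbers. We give simpler proofs of these results under the same hypotheses. The relationships with the Wilkinson-like numbers, whenever the latter are defined, come directly from the definitions and need no formula for any condition number. The other results follow by testing the differential of the eigenvalue on perturbations whose effect is known exactly. No eigenvector is perturbed, no determinant is expanded, and infinite eigenvalues need no separate argument.
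\end{abstract}

\begin{keywords}
Matrix polynomial, simple eigenvalue, condition number, chordal distance.
\end{keywords}

\begin{AMS}
15A18, 15A22, 65F15, 65F35
\end{AMS}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{Relationships between eigenvalue condition numbers}{Relationships between eigenvalue condition numbers}

%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec-intro}
Consider a matrix polynomial of grade $k$ in homogeneous form,
\begin{equation}\label{pol}
P(\alpha,\beta)=\sum_{i=0}^k\alpha^i\beta^{k-i}B_i,\qquad B_i\in\C^{n\times n},
\end{equation}
and assume that it is regular, that is, $\det P(\alpha,\beta)\not\equiv0$. An eigenvalue $(\alpha_0,\beta_0)$ of $P$ is a line through the origin of $\C^2$ on which $\det P$ vanishes. It is simple if $\beta_0\alpha-\alpha_0\beta$ divides $\det P(\alpha,\beta)$ exactly once. Its right and left eigenvectors are the nonzero vectors $x$ and $y$ such that
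$$P(\alpha_0,\beta_0)x=0,\qquad y^*P(\alpha_0,\beta_0)=0.$$
The non-homogeneous form of $P$ is $P(\lambda):=P(\lambda,1)$, and its reversal is $\rev P(\lambda):=P(1,\lambda)$. For these two polynomials, the line $(\alpha_0,\beta_0)$ corresponds to the possibly infinite eigenvalues $\lambda_0:=\alpha_0/\beta_0$ and $1/\lambda_0=\beta_0/\alpha_0$, respectively.

The sensitivity of a simple eigenvalue is measured in several ways. The absolute and relative Wilkinson-like condition numbers $\kappa_a$ and $\kappa_r$ of Tisseur \cite{Tis} refer to $\lambda_0$. The Dedieu--Tisseur number $\kappa_h$ \cite{Ded,DT} and the Stewart--Sun number $\kappa_\theta$ \cite{Ber,SS} refer to the line $(\alpha_0,\beta_0)$. Some inequalities among them go back to \cite{Ber,Ded}. Anguas, Bueno, and Dopico \cite{ABD} obtained equalities, namely:\footnote{Statement numbers and descriptions of proofs in \cite{ABD} refer to its arXiv version.}
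\begin{itemize}
\item the exact relationships of $\kappa_\theta$ with $\kappa_a(\lambda_0,P)$, $\kappa_a(1/\lambda_0,\rev P)$, and $\kappa_r(\lambda_0,P)$, whenever these are defined \cite[Theorem 3.5]{ABD}. This is the main theorem, stated below as Theorem \ref{main};
\item an explicit formula for $\kappa_\theta$, and hence its exact relationship with $\kappa_h$ \cite[Theorems 2.13 and 3.2]{ABD}. See Theorems \ref{formulas} and \ref{hom-comp} below.
\end{itemize}

In \cite{ABD}, two parts of the main theorem are proved by comparing distances, but the part on the reversal is split into two cases and rests on explicit formulas. The finite case uses a lemma on reversals deduced from Tisseur's formula for $\kappa_a$. The infinite case uses Tisseur's formula and the formula for $\kappa_\theta$. The latter is obtained from a joint first order expansion of the eigenvalue and the eigenvector, together with \cite[Theorem 3.3]{DT}, which ensures that a denominator is nonzero. The comparison with $\kappa_h$ also calls on \cite[Theorem 4.2]{DT}.

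We prove the results in both items without any of these tools. The only analytic fact that we use is that a simple root of a scalar polynomial depends holomorphically on the coefficients. There are two simplifications. First, the comparison of distances made in \cite{ABD}, once written symmetrically in $\alpha$ and $\beta$, proves the whole main theorem in a few lines. Second, the differential of the eigenvalue can be identified without expanding the eigenvalue equation. Perturbations that annihilate $x$ or $y^*$ at the eigenvalue do not move it, and this determines the differential up to a constant. A shift of the variable moves the eigenvalue by a known amount, and this gives both the constant and the nonvanishing of the denominator.

The resulting expression for the differential is well known \cite{ABD,DT,Tis}, so our contribution lies only in the proofs. The usual derivation needs the eigenvector to vary smoothly, which requires its own justification; see \cite{GLO}. For matrices, Castillo and Zaballa \cite{CZ} avoid this by applying the Implicit Function Theorem to the determinant, as we do. They then use Jacobi's formula and a formula for the adjugate, neither of which is needed here. That the differential vanishes along inputs with a common solution is familiar in the geometric theory of conditioning; see, for instance, the proof of \cite[Theorem 2]{BK}. Our use of it is an elementary version of the classical description of the tangent spaces to the variety of singular matrices \cite[Lecture 14]{Har}.

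Section \ref{sec-def} contains the definitions and the formulas for the homogeneous condition numbers. The comparisons are proved in section \ref{sec-comp} and interpreted geometrically in section \ref{sec-geom}, and section \ref{sec-concl} concludes. A reader interested only in Theorem \ref{main} may skip subsection \ref{sec-formulas}.

%%%%%%%%%%%%%%%%%%%%
\section{Condition numbers of a simple eigenvalue}\label{sec-def}
From now on, $(\alpha_0,\beta_0)$ is a simple eigenvalue of the regular polynomial \eqref{pol}, and $\omega_0,\dots,\omega_k$ are nonnegative weights. We denote by $\mathcal H$ the complex vector space of all polynomials of the form \eqref{pol}, regular or not, and we write $Q(z)$ for the value of $Q\in\mathcal H$ at $z=[\alpha,\beta]^T$. The spectral and Frobenius norms of matrices are $\|\cdot\|_2$ and $\|\cdot\|_F$.

Unless we say otherwise, the representative of the eigenvalue satisfies $|\alpha_0|^2+|\beta_0|^2=1$. Following \cite{ABD,DT}, we work in the orthonormal basis
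$$z_0:=[\alpha_0,\beta_0]^T,\qquad v:=[\overline{\beta_0},-\overline{\alpha_0}]^T.$$
Each line near $(\alpha_0,\beta_0)$ has exactly one representative of the form $[\tilde\alpha,\tilde\beta]^T=z_0+tv$, and this representative satisfies
\begin{equation}\label{cross}
\beta_0\tilde\alpha-\alpha_0\tilde\beta=t.
\end{equation}
Since the eigenvalue is simple, \eqref{cross} shows that $t=0$ is a simple root of $\det P(z_0+tv)$. By the Implicit Function Theorem, for $Q\in\mathcal H$ near $P$, the scalar polynomial $\det Q(z_0+tv)$ has a unique root $\tau(Q)$ in a fixed small disk about $0$, and $\tau$ is holomorphic. We denote its differential at $P$ by
$$L:\mathcal H\to\C.$$
Thus, for a small perturbation $\Delta P=\sum_{i=0}^k\alpha^i\beta^{k-i}\Delta B_i$, the \emph{perturbed eigenvalue} is represented by
\begin{equation}\label{perturbed}
[\tilde\alpha,\tilde\beta]^T=z_0+tv,\qquad t=\tau(P+\Delta P).
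\end{equation}

Most of the condition numbers below differ only in how the error $d$ in the perturbed eigenvalue is measured. We therefore set
$$K(d):=\lim_{\epsilon\to0^+}\ \sup\left\{\frac{d}{\epsilon}\ :\ \|\Delta B_i\|_2\le\epsilon\,\omega_i,\ i=0,\dots,k\right\}.$$
The existence of each limit that we use is proved along the way.

\subsection{The non-homogeneous condition numbers}
These numbers measure the change in the quotient $\alpha_0/\beta_0$.

\begin{definition}\label{def-nonhom}{\rm\cite{Tis}, \cite[Definition 2.1]{ABD}}
Let $\beta_0\ne0$ and $\tilde\lambda:=\tilde\alpha/\tilde\beta$. The absolute and, if $\lambda_0\neq0$, the relative condition numbers of $\lambda_0$ are
$$\kappa_a(\lambda_0,P):=K\big(|\tilde\lambda-\lambda_0|\big),\qquad \kappa_r(\lambda_0,P):=K\big(|\tilde\lambda-\lambda_0|/|\lambda_0|\big).$$
\end{definition}

When this definition is applied to $\rev P$, the weight $\omega_i$ stays attached to $B_i$, as in \cite{ABD}. Since $\rev(P+\Delta P)(\lambda)=(P+\Delta P)(1,\lambda)$, the definition reads, for $\alpha_0\ne0$,
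$$\kappa_a(1/\lambda_0,\rev P)=K\big(|\tilde\beta/\tilde\alpha-\beta_0/\alpha_0|\big).$$

\subsection{The homogeneous condition numbers}
The chordal distance between two lines is the sine of the angle that they form \cite[Chapter VI]{SS}. As $z_0$ and $v$ are orthonormal, the chordal distance between the lines through $z_0$ and $z_0+tv$ is
\begin{equation}\label{chord}
\chi=\frac{|t|}{\sqrt{1+|t|^2}}.
\end{equation}

\begin{definition}\label{def-ss}{\rm\cite[Definition 2.12]{ABD}}
The Stewart--Sun condition number is $\kappa_\theta=\kappa_\theta((\alpha_0,\beta_0),P):=K(\chi)$, where $\chi$ is the chordal distance from $(\alpha_0,\beta_0)$ to the perturbed eigenvalue.
\end{definition}

For a tuple $F=(F_0,\dots,F_k)$ of $n\times n$ matrices, let $E_F:=\sum_{i=0}^k\alpha^i\beta^{k-i}\omega_iF_i$. The perturbations allowed in $K$ are $\Delta P=\epsilon E_F$ with $\max_i\|F_i\|_2\le1$. Uniformly over them, $t=\epsilon L(E_F)+O(\epsilon^2)$. Hence, by \eqref{chord}, the limit $K(\chi)$ exists and
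\begin{equation}\label{ss-norm}
\kappa_\theta=\max\Big\{|L(E_F)|\ :\ \max_i\|F_i\|_2\le1\Big\}.
\end{equation}

The Dedieu--Tisseur number is the operator norm of the differential $E\mapsto L(E)v$ of the eigenvalue, when the coefficients carry the weighted Frobenius norm \cite{DT,HMT}. In our notation, this reads as follows.

\begin{definition}\label{def-dt}
The Dedieu--Tisseur condition number is
\begin{equation}\label{dt-norm}
\kappa_h=\kappa_h((\alpha_0,\beta_0),P):=\max\Big\{|L(E_F)|\ :\ \sum_{i=0}^k\|F_i\|_F^2\le1\Big\}.
\end{equation}
\end{definition}

\subsection{Explicit formulas for the homogeneous condition numbers}\label{sec-formulas}
Let $x$ and $y$ be right and left eigenvectors for $(\alpha_0,\beta_0)$. We denote the derivative of $P$ at $z_0$ in the direction $v$ by
\begin{equation}\label{W}
W:=\overline{\beta_0}\,\frac{\partial P}{\partial\alpha}(\alpha_0,\beta_0)-\overline{\alpha_0}\,\frac{\partial P}{\partial\beta}(\alpha_0,\beta_0).
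\end{equation}

\begin{lemma}\label{differential}
We have $y^*Wx\ne0$ and
$$L(E)=-\frac{y^*E(z_0)x}{y^*Wx}\qquad\mbox{for all }E\in\mathcal H.$$
\end{lemma}

\begin{proof}
Take $\|x\|_2=1$. If $E(z_0)x=0$ or $y^*E(z_0)=0$, then $(P+sE)(z_0)$ is singular for every $s$. So $\tau(P+sE)=0$ for small $s$, and $L(E)=0$. If we only know that $y^*E(z_0)x=0$, then
$$E=E\,(I-xx^*)+E\,xx^*$$
is the sum of one polynomial of each of these two kinds, and again $L(E)=0$. A linear functional that vanishes on the kernel of another is a multiple of it, so $L(E)=c\,y^*E(z_0)x$ for some constant $c$ and all $E\in\mathcal H$.

To find $c$, make the linear change of variable $P_s(z):=P\big(z-s(z_0^*z)v\big)$, so that $P_s\in\mathcal H$ and $P_0=P$. The matrix $P_s(z_0+sv)=P(z_0)$ is singular, and therefore $\tau(P_s)=s$ for small $s$. Differentiating at $s=0$ and using $P_s(z_0)=P(z_0-sv)$, we get $1=-c\,y^*Wx$. This proves both claims.
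\end{proof}

The two formulas now come out together. The first is \cite[Theorem 2.13]{ABD}. The second is \cite[Theorem 4.2]{DT}, in the weighted form through which $\kappa_h$ is introduced in \cite[Theorem 2.6]{ABD}.

\begin{theorem}\label{formulas}
Let $(\alpha_0,\beta_0)$ be a simple eigenvalue of the regular polynomial \eqref{pol}, with right and left eigenvectors $x$ and $y$. For any representative of the eigenvalue, define $W$ by \eqref{W} and let $u:=\big(\omega_i\alpha_0^i\beta_0^{k-i}\big)_{i=0}^k\in\C^{k+1}$. Then
$$\kappa_\theta=\|u\|_1\,\frac{\|x\|_2\|y\|_2}{|y^*Wx|},\qquad \kappa_h=\|u\|_2\,\frac{\|x\|_2\|y\|_2}{|y^*Wx|}.$$
\end{theorem}

\begin{proof}
Scaling the representative by $\rho\neq0$ multiplies $u$ by $\rho^k$ and $W$ by $\overline\rho\rho^{k-1}$, so we may take $z_0$, as well as $x$ and $y$, to be unit vectors. By Lemma \ref{differential},
$$|L(E_F)|=\frac{\big|\sum_{i=0}^ku_if_i\big|}{|y^*Wx|},\qquad f_i:=y^*F_ix.$$
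Here $|f_i|\le\|F_i\|_2\le\|F_i\|_F$, and any prescribed value $f_i$ is attained, with equalities, by $F_i=f_i\,yx^*$. Thus $f=(f_i)_{i=0}^k$ ranges over the unit ball of the $\infty$-norm in \eqref{ss-norm}, and over that of the $2$-norm in \eqref{dt-norm}. The maxima of $|\sum_iu_if_i|$ on these balls are $\|u\|_1$ and $\|u\|_2$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%
\section{Comparisons of the condition numbers}\label{sec-comp}
We first compare the two homogeneous numbers with each other, and then compare $\kappa_\theta$ with the non-homogeneous ones. The two arguments are independent.

\subsection{Comparison of the two homogeneous condition numbers}
A bound of the form $\kappa_\theta\le C\kappa_h$ is attributed in \cite{ABD} to \cite[Section 7]{Ded} and \cite[Corollary 2.6]{Ber}. The following sharper statement is \cite[Theorem 3.2 and Corollary 3.3]{ABD}.

\begin{theorem}\label{hom-comp}
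Let $(\alpha_0,\beta_0)$ be a simple eigenvalue of the regular polynomial \eqref{pol}, let $\kappa_h$ and $\kappa_\theta$ be defined with the same weights, and let $u$ be as in Theorem {\rm\ref{formulas}}. If $u=0$, both numbers vanish. Otherwise,
$$\frac{\kappa_h}{\kappa_\theta}=\frac{\big(\sum_{i=0}^k|\alpha_0|^{2i}|\beta_0|^{2(k-i)}\omega_i^2\big)^{1/2}}{\sum_{i=0}^k|\alpha_0|^i|\beta_0|^{k-i}\omega_i},\qquad\mbox{and so}\qquad\frac1{\sqrt{k+1}}\le\frac{\kappa_h}{\kappa_\theta}\le1.$$
\end{theorem}

\begin{proof}
Use Theorem \ref{formulas} and the inequalities $\|u\|_2\le\|u\|_1\le\sqrt{k+1}\,\|u\|_2$.
\end{proof}

\subsection{Comparison with the non-homogeneous condition numbers}
The precedent recorded in \cite{ABD} is an upper bound for $\kappa_r$ in terms of $\kappa_h$ \cite[Corollary 2.7]{Ber}. We now prove the main theorem, \cite[Theorem 3.5]{ABD}. Eigenvectors play no role in the argument.

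\begin{theorem}\label{main}
Let $(\alpha_0,\beta_0)$ be a simple eigenvalue of the regular polynomial \eqref{pol}, and let $\lambda_0=\alpha_0/\beta_0$, with $1/\lambda_0=0$ if $\beta_0=0$. Suppose that $B_i$ carries the same weight $\omega_i\geq 0$ in all the condition numbers. Then
\begin{enumerate}
\item[\rm(i)] $\displaystyle\kappa_\theta((\alpha_0,\beta_0),P)=\frac{\kappa_a(\lambda_0,P)}{1+|\lambda_0|^2}$, \ if $\beta_0\ne0$;
\smallskip
\item[\rm(ii)] $\displaystyle\kappa_\theta((\alpha_0,\beta_0),P)=\frac{\kappa_a(1/\lambda_0,\rev P)}{1+|1/\lambda_0|^2}$, \ if $\alpha_0\ne0$;
\smallskip
\item[\rm(iii)] $\displaystyle\kappa_\theta((\alpha_0,\beta_0),P)=\frac{|\lambda_0|\,\kappa_r(\lambda_0,P)}{1+|\lambda_0|^2}$, \ if $\alpha_0\beta_0\ne0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{cross} and \eqref{chord}, the perturbed eigenvalue \eqref{perturbed} satisfies
$$\left|\frac{\tilde\alpha}{\tilde\beta}-\frac{\alpha_0}{\beta_0}\right|=\frac{\sqrt{1+|t|^2}}{|\beta_0\tilde\beta|}\,\chi,\qquad
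\left|\frac{\tilde\beta}{\tilde\alpha}-\frac{\beta_0}{\alpha_0}\right|=\frac{\sqrt{1+|t|^2}}{|\alpha_0\tilde\alpha|}\,\chi,$$
for $\beta_0\ne0$ and for $\alpha_0\ne0$, respectively. Since $\tau$ is continuous, $t\to0$ as $\epsilon\to0$, uniformly over the allowed perturbations. So the factors in front of $\chi$ tend uniformly to $|\beta_0|^{-2}=1+|\lambda_0|^2$ and $|\alpha_0|^{-2}=1+|1/\lambda_0|^2$. Applying $K$ gives (i) and (ii), including the existence of the limits. Part (iii) restates (i), because $\kappa_a(\lambda_0,P)=|\lambda_0|\,\kappa_r(\lambda_0,P)$ by definition.
\end{proof}

\begin{remark}\rm
The two results on $\kappa_a$ used in the original proof now become consequences. For $0<|\lambda_0|<\infty$, parts (ii) and (iii) give $\kappa_a(1/\lambda_0,\rev P)=\kappa_r(\lambda_0,P)/|\lambda_0|$, which is \cite[Lemma 2.4]{ABD}. For finite $\lambda_0$ and the representative $[\lambda_0,1]^T$, Euler's identity gives $\frac{\partial P}{\partial\beta}(\lambda_0,1)x=-\lambda_0P'(\lambda_0)x$, so that $Wx=(1+|\lambda_0|^2)P'(\lambda_0)x$. Part (i) and Theorem \ref{formulas} then yield Tisseur's formula \cite{Tis},
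$$\kappa_a(\lambda_0,P)=\frac{\big(\sum_{i=0}^k|\lambda_0|^i\omega_i\big)\|x\|_2\|y\|_2}{|y^*P'(\lambda_0)x|}.$$
\end{remark}

%%%%%%%%%%%%%%%%%%%%
\section{A geometric interpretation of the proofs}\label{sec-geom}
Let $\theta$ be the angle between the lines $(\alpha_0,\beta_0)$ and $(1,0)$. For the unit representative, $|\alpha_0|=\cos\theta$ and $|\beta_0|=\sin\theta$. The proof of Theorem \ref{main} therefore produces the factors in the form given to them in \cite[Section 4]{ABD}:
$$\kappa_\theta=\sin^2\theta\ \kappa_a(\lambda_0,P)=\cos^2\theta\ \kappa_a(1/\lambda_0,\rev P)=\sin\theta\cos\theta\ \kappa_r(\lambda_0,P),$$
where any term that is not defined is to be omitted.

Lemma \ref{differential} can be read in terms of the hypersurface $\{Q\in\mathcal H:\det Q(z_0)=0\}$, which coincides near $P$ with the level set $\tau=0$. It contains the two linear spaces $\{Q:Q(z_0)x=0\}$ and $\{Q:y^*Q(z_0)=0\}$, and both pass through $P$. Their sum is already a hyperplane, so only one direction of $\mathcal H$ remains to be examined. The curve $P_s$ supplies that direction.

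%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec-concl}
For a simple eigenvalue of a regular matrix polynomial, the comparisons of \cite{ABD} reduce to two elementary facts. The numbers $\kappa_\theta$, $\kappa_a$, and $\kappa_r$ allow the same perturbations and, where defined, use asymptotically proportional measures of the error. The numbers $\kappa_\theta$ and $\kappa_h$ maximize the same linear functional over two different sets, and so they are a common multiple of the $1$-norm and the $2$-norm of a single vector. That functional is determined by the perturbations that leave the eigenvalue fixed, together with one that shifts it.

\end{document}
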